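# WHAT ONE MORE WEIGHT ADDS TO THE CAPACITY OF A LINEAR THRESHOLD UNIT

Claude

*Autonomous unpublished manuscript*

Key Words: Linear Threshold Units, Separating Capacity, Random Cones, Renewal Processes

### ABSTRACT

The number of randomly labeled patterns in general position that a threshold unit with $d$ weights can separate is distributed as the waiting time for the $d$th failure of a fair coin. This report asks whether the coin also describes what happens when weights are added one at a time, the patterns and labels being held fixed. The coin gives the least variable gain possible, and independent, identically distributed patterns never attain it. For such patterns each weight after the first adds nothing with probability at least $3-4\ln2$. For independent standard normal measurements this probability rises to $2/\pi$ as $d$ grows, and the joint limit law of any fixed number of consecutive gains is found. For independent measurements having a common atomless law with zero mean and finite variance, the lower limit of the probability is at least $2/\pi$.

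## I INTRODUCTION AND SUMMARY

Let patterns $x_1,x_2,\dots$ be presented in order, with labels $\sigma_i=\pm1$ assigned by independent tosses of a fair coin. Real measurements $\varphi_1,\varphi_2,\dots$ are available on each pattern. A unit with $d$ weights separates the first $n$ patterns if some $w\in R^d$ satisfies

$$\sigma_i\sum_{j=1}^d w_j\varphi_j(x_i)>0,\qquad i=1,\dots,n. \tag{1}$$

Let $N_d$ be the largest such $n$, with $N_0=0$. General position is assumed throughout: for every $d$, the vectors of the first $d$ measurements of any $d$ patterns are linearly independent.

Cover [1,2] showed that $N_d$ has the same law as $T_d$, the time of the $d$th failure in fair coin tossing:

$$\mathbf P[N_d=n]=\mathbf P[T_d=n]=2^{-n}\binom{n-1}{d-1}. \tag{2}$$

This is the origin of the rule that each weight is worth two patterns. However, Eq. (2) treats one value of $d$ at a time. It says only that the *gain*

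$$L_d=N_{d+1}-N_d \tag{3}$$

has mean 2. If each weight really paid for one failure of a coin, the gains would be independent geometric variables, and none would be zero. We shall call weight $d+1$ *idle* if $L_d=0$. What is the law of the gain, and how often is a weight idle?

Section II shows that the coin is an extreme case. No sequence of patterns has less variable gains, and one ordered sequence attains the bound.

In Section III the patterns are independent and identically distributed. Whatever their distribution, every weight after the first is then idle with probability at least $3-4\ln2\approx0.227$.

Section IV contains the main result. For independent standard normal measurements, the gains converge jointly to the numbers of points of a renewal process in adjacent random intervals. In the limit a weight is idle with probability $2/\pi\approx0.637$. The capacity of two patterns per weight is thus supplied by about 36 percent of the weights, which average about 5.5 patterns each.

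In Section V it is found that $2/\pi$ is an asymptotic lower bound for independent measurements with a common atomless law of zero mean and finite variance.

Two questions are not settled:

1. The best lower bound on the idle probability for identically distributed independent patterns as $d\to\infty$. It lies between $3-4\ln2$ and $1/2$.
2. Whether equality holds in the bound of Section V.

## II COMPARISON WITH THE COIN

Equation (2) rests on the count of Schläfli and on Wendel's theorem [3]. The cone of solutions of Eq. (1) was studied by Cover and Efron [4] and by Hug and Schneider [5]. Godland, Kabluchko, and Thäle [6] found high-dimensional limits of its expected functionals, and Kabluchko [7] found limit laws for its face numbers when $n-d$ is fixed. For general cones, the location and width of the transition to infeasibility are described in [8,9], and its normal shape in [10]. These results concern one dimension at a time or fluctuations of growing size. The gain is of order one, and we know of no earlier determination of its law.

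It is convenient to identify a pattern with its vector of $D$ measurements and to confine the weights to a subspace $S\subset R^D$. Let $N(S)$ be the largest $n$ for which some $w\in S$ separates the first $n$ patterns. The patterns are in general position for $S$ if the projections on $S$ of any $\dim S$ of them are independent.

*Definition.* Let $X,X'$ be nonnegative integer random variables with equal means. Then $X$ is *at least as variable* as $X'$ if $\mathbf E(X-l)_+\ge\mathbf E(X'-l)_+$ for all integers $l\ge0$.

This is the usual convex order. Since a gain has mean 2,

$$\mathbf P[L_d=0]=\mathbf E(L_d-1)_+-1. \tag{4}$$

*Theorem 1.* Let a fixed sequence of patterns be in general position for subspaces $S_1,\dots,S_r$ of dimensions $d_1,\dots,d_r$. Let all the $T_d$ be read from one sequence of tosses, with $T_0=0$. Then for all integers $n_1,\dots,n_r$,

$$\mathbf P[N(S_i)\ge n_i\text{ for all }i]\le\mathbf P[T_{d_i}\ge n_i\text{ for all }i]. \tag{5}$$

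Consequently $N_{d+k}-N_d$ is at least as variable as $T_k$.

The proof applies Cover's recurrence to several conditions at once, whereupon it becomes an inequality. The same device underlies Sauer's lemma [11] and the proof of the zone theorem by Edelsbrunner, Seidel, and Sharir [12].

*Lemma 1.* Suppose that all $d_i\ge1$ and $n_i\ge1$. Let $\tilde N$ be computed from $x_2,x_3,\dots$. Then

$$\begin{aligned}\mathbf P[N(S_i)\ge n_i\ \forall i]\le{}&\tfrac12\mathbf P[\tilde N(S_i)\ge n_i-1\ \forall i]\\&+\tfrac12\mathbf P[\tilde N(S_i\cap x_1^\perp)\ge n_i-1\ \forall i],\end{aligned} \tag{6}$$

with equality if $r=1$.

*Proof:* Fix $\sigma_2,\sigma_3,\dots$. If some value of $\sigma_1$ meets all the conditions, the first event on the right occurs. If both values do, then for each $i$ the segment joining the two solutions in $S_i$ contains a solution orthogonal to $x_1$. Hence the second event also occurs.

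For $r=1$ both implications can be reversed. The solutions for $x_2,\dots,x_{n_1}$ form an open subset of $S_1$, and a solution orthogonal to $x_1$ can be moved to either side of $x_1^\perp$. ∎

*Proof of Theorem 1:* Use induction on $\max n_i$. Conditions with $n_i\le0$ may be discarded. If a remaining $d_i$ is zero, both sides of Eq. (5) vanish. Otherwise apply Lemma 1, noting that $x_2,x_3,\dots$ are in general position for each $S_i\cap x_1^\perp$. Conditioning on the first toss shows that the right side of Eq. (5) satisfies the same recurrence with equality. This proves Eq. (5).

For $U\subset S$, counting the integers $n$ with $N(U)<n\le N(S)-l$ gives

$$\mathbf E\big(N(S)-N(U)-l\big)_+=\sum_{n\ge1}\Big\{\mathbf P[N(S)\ge n+l]-\mathbf P[N(S)\ge n+l,\ N(U)\ge n]\Big\}. \tag{7}$$

The same identity holds for the pair $T_{d+k},T_d$, whose difference has the law of $T_k$. The last assertion now follows from Eqs. (2) and (5). ∎

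The bound is attained. Take real patterns $t_1<t_2<\cdots$ and $\varphi_j(t)=t^{j-1}$. A dichotomy is separable with $d$ weights if and only if its labels change sign at most $d-1$ times. If a change of sign is called a failure, then $N_d=T_d$ for all $d$ simultaneously.

## III RANDOM PATTERNS, IDLE WEIGHTS

Suppose now that the patterns are drawn independently from one distribution, which gives measure zero to every hyperplane through the origin of the measurement space. Put $\kappa=3-4\ln2$.

*Theorem 2.* For every such distribution, every $d\ge1$, and every integer $l\ge0$,

$$\mathbf E(L_d-l)_+\ge2^{1-l}(1+\kappa l), \tag{8}$$

with equality when $d=1$. In particular, $\mathbf P[L_d=0]\ge\kappa$.

Theorem 2 will follow from a lemma which says that forcing the separating surface through a random pattern can only make the gain less variable. For fixed subspaces $U\subset S$, let $\Psi_l(S,U)$ denote the left side of Eq. (7), averaged over the patterns.

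*Lemma 2.* If $\dim U\ge1$ and $x$ is a further independent pattern, then

$$\Psi_l(S,U)\ge\mathbf E\,\Psi_l(S\cap x^\perp,\,U\cap x^\perp). \tag{9}$$

*Proof:* Let $p_n(S,U)=\mathbf P[N(U)<n,\ N(S)\ge n+l]$. This is the $n$th term in Eq. (7), and $p_0=0$. Apply Lemma 1 with equality to the first probability in that term, and with inequality to the second. For $n\ge1$ we obtain

$$p_n(S,U)\ge\tfrac12p_{n-1}(S,U)+\tfrac12\mathbf E\,p_{n-1}(S\cap x^\perp,U\cap x^\perp).$$

Sum over $n$. The sums are finite by Eq. (2), so $\frac12\Psi_l(S,U)$ may be subtracted from both sides. ∎

*Proof of Theorem 2:* After $d-1$ applications of Lemma 2, it suffices to evaluate $\Psi_l(S,U)$ when $S$ is a plane and $U$ is a line in it.

Choose an affine line in $S$ parallel to $U$. The lines $S\cap x_i^\perp$ cross it at independent points $t_i$ having a common atomless law. The separable dichotomies of $n+l$ patterns correspond to the sectors formed by the first $n+l$ of these lines.

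The first $n$ labels of such a dichotomy fail to be separable in $U$ exactly when its sector, or the opposite one, crosses the affine line within the range of $t_1,\dots,t_n$. Each later point falls in that range with probability $(n-1)/(n+1)$. The expected number of intervals into which the range is divided is therefore $(n-1)\big(1+l/(n+1)\big)$, and

$$p_n(S,U)=2^{1-n-l}(n-1)\Big(1+\frac l{n+1}\Big).$$

Finally,

$$\sum_{n\ge1}2^{-n}(n-1)=1,\qquad\sum_{n\ge1}2^{-n}\frac{n-1}{n+1}=\kappa .$$

This gives Eq. (8), and Eq. (4) gives the last assertion. ∎

As an example, let the real patterns $t_i$ at the end of Section II be drawn independently from an atomless law. Weight $d+1$ is idle exactly when the number of sign changes, read in increasing order of $t$, jumps from $d-1$ to $d+1$.

There are $d-1$ changes among $n$ patterns with probability $2^{1-n}\binom{n-1}{d-1}$. The next pattern then causes the jump if it falls in one of the $n-d$ gaps between equal labels and has the opposite label. Hence

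$$\mathbf P[L_d=0]=\sum_n2^{-n}\binom{n-1}{d-1}\frac{n-d}{n+1}=\mathbf E\,\frac{T_d-d}{T_d+1}\longrightarrow\frac12 . \tag{10}$$

## IV NORMAL MEASUREMENTS

Let $\xi_1,\xi_2,\dots$ and $\eta_1,\eta_2,\dots$ be independent standard normal variables. Write $\xi_-=\max(-\xi,0)$, and put

$$Y_i=(\xi_i)_-^2,\qquad\Sigma_i=Y_1+\dots+Y_i,\qquad\Theta_j=\eta_1^2+\dots+\eta_j^2,$$

with $\Sigma_0=0$. Let $Z$ be independent of these, with density $2\mathbf P[Y_1>z]=\mathbf P[\xi_1^2>z]$ on $z>0$. The points $Z+\Sigma_i$, counted with multiplicity, form a stationary renewal process of rate 2. Define

$$\Lambda_j=\#\{i\ge0:\ Z+\Sigma_i<\Theta_j\}. \tag{11}$$

*Theorem 3.* Let all the measurements $\varphi_j(x_i)$ be independent standard normal variables. For each fixed $k$, as $D\to\infty$,

$$(N_D-N_{D-1},\ \dots,\ N_D-N_{D-k})\longrightarrow(\Lambda_1,\dots,\Lambda_k) \tag{12}$$

in distribution. The probability $\mathbf P[L_d=0]$ is nondecreasing in $d$, equals $3-4\ln2$ at $d=1$, and tends to $2/\pi$.

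Thus a unit near capacity behaves as if it had a real-valued budget. Each weight contributes $\eta^2$, and each pattern spends $\xi_-^2$. Quadratic costs of this kind are familiar from the cavity treatment of Gardner's problem [13], where they determine the capacity to leading order. Theorem 3 shows that they are accurate to the individual pattern.

We shall show that a solution cone near capacity is narrow, that a narrow cone is described by one number, and that Eq. (2) forces the distribution of this number.

The vectors $a_i=\sigma_ix_i$ are independent and standard normal in $R^D$. For $n\ge1$ let

$$K_n=\{w\in R^D:\ a_i\cdot w\ge0,\ i\le n\}.$$

By general position, $N_D\ge n$ if and only if $K_n\ne\{0\}$, and a nonzero $K_n$ is not a subspace. By rotational invariance, the coordinate subspaces defining $N_{D-1},N_{D-2},\dots$ may be replaced jointly by $b_1^\perp,\ b_1^\perp\cap b_2^\perp,\dots$, where the $b_j$ are further independent standard normal vectors.

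For a polyhedral cone $K$, let $\Pi g$ be the point of $K$ nearest to a standard normal vector $g$. Let $V$ be the dimension of the face containing $\Pi g$ in its relative interior. The *statistical dimension* of $K$ is $\delta=\mathbf EV=\mathbf E|\Pi g|^2$. Let $u_m(K)$ be the probability that $K$ contains a nonzero vector orthogonal to $b_1,\dots,b_m$.

We use two published facts, for $K$ not a subspace. They are Crofton's formula [5, Eqs. (3) and (6)] and the bound of McCoy and Tropp [9, Theorem 4.8]:

$$u_m=2\,\mathbf P[V\in\{m+1,m+3,\dots\}],\qquad\mathbf Ee^{tV}\le\exp\big(\delta(e^{2t}-1)/2\big)\quad(t\in R).$$

The first gives $u_{m+1}\le\mathbf P[V>m]\le u_m$. Markov's inequality, with $t=\pm1$ in the second, then yields

$$1-u_m\le e^{m-\delta/3},\qquad u_m\le\delta/m,\qquad\mathbf P[V>v]\le e^{4\delta-v}. \tag{13}$$

We have $\mathbf Eu_m(K_n)=\mathbf P[N_{D-m}\ge n]$, where $N_d=0$ for $d\le0$. Therefore

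$$\sum_{n\ge1}\mathbf E\,(u_m-u_{m'})(K_n)\le2(m'-m)\qquad(m<m'), \tag{14}$$

with equality if $m'\le D$.

Fix $x>0$ and let $M=\lceil2x\rceil$. A cone with $\delta\le x$ has $u_M\le\frac12$. Taking $m=0$ and $m'=M$ in Eq. (14), we obtain

$$\sum_{n\ge1}\mathbf P[K_n\ne\{0\},\ \delta(K_n)\le x]\le8x+4. \tag{15}$$

By the *diameter* of a nonzero cone we mean that of its set of unit vectors.

*Lemma 3.* For fixed $x,\epsilon>0$, as $D\to\infty$,

$$\sum_{n\ge1}\mathbf P[K_n\ne\{0\},\ \delta(K_n)\le x,\ \operatorname{diam}K_n>\epsilon]\to0 .$$

*Proof:* The terms with $n>3D$ have total $o(1)$, by Eq. (2). So do those with $n<3D/2$, since $\mathbf P[\delta(K_n)\le x]\le2\mathbf P[N_{D-M}<n]$. We show that each remaining term is exponentially small in $D$, uniformly in $n$.

Fix a small $\rho>0$. Put $h=a_1+\dots+a_n$ and $\Gamma=\sqrt{2/\pi}\,(n-D)\ge D/3$. Call a nonzero vector $w$ *regular* if

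$$\big|h\cdot w/|w|-\Gamma\big|\le2\rho D .$$

For a set $I$ of fewer than $D$ indices, let $p$ be the projection of $g$ on the subspace orthogonal to the $a_i$, $i\in I$. Almost surely, $\Pi g$ is nonzero and has active set $I$ if and only if both of the following hold:

1. $p-g$ is a nonnegative combination of the $a_i$, $i\in I$.
2. $a_i\cdot p>0$ for all $i\notin I$.

In that case $\Pi g=p$ and $V=D-|I|$. The first condition does not involve the $a_i$ with $i\notin I$. Conditionally on the active set, therefore, $h\cdot p/|p|$ is a sum of $n-D+V$ independent half-normal variables. If $V\le\rho D$, Gaussian concentration shows that $p$ is regular except with probability $2e^{-\rho^2D/6}$. If $\delta(K_n)\le x$, the event $V>\rho D$ has exponentially small probability by Eq. (13).

Let $B$ be the set of $g$ for which $\Pi g$ is nonzero and irregular. By Markov's inequality there is a $c>0$ for which the following holds outside an exponentially unlikely set of $(a_1,\dots,a_n)$: we have $|h|\le2D$, and if $\delta(K_n)\le x$, then $B$ has Gaussian measure at most $e^{-cD}$. Fix such vectors $a_i$, with $\delta(K_n)\le x$.

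Let $y$ be any unit vector of $K_n$, and put $t=4(1+\sqrt x)/\rho^2$. By the Cauchy–Schwarz inequality,

$$\mathbf P[g+ty\in B]\le e^{t^2/2-cD/2}.$$

Each of the events $|\Pi g|>2\sqrt x$ and $|g\cdot y|>2$ has probability at most $\frac14$. For large $D$ we can thus choose a $g$ avoiding all three events.

Recall that $|\Pi v|$ is the maximum of $v\cdot w$ over $w\in K_n$ with $|w|\le1$. Hence $|\Pi(g+ty)|\ge t-2>0$. The unit vector $z$ along $\Pi(g+ty)$ is regular, and

$$t-2\le(g+ty)\cdot z\le2\sqrt x+t\,y\cdot z .$$

It follows that $|y-z|\le\rho$. Therefore *every* unit vector $y$ of $K_n$ satisfies $|h\cdot y-\Gamma|\le4\rho D$.

If $y,y'$ are two such vectors, then $y+y'\in K_n$, so that

$$2(\Gamma-4\rho D)\le h\cdot(y+y')\le|y+y'|\,(\Gamma+4\rho D).$$

This gives $|y+y'|\ge2(1-24\rho)$, and so $|y-y'|^2\le192\rho$. Take $\rho$ small enough. ∎

Now let $K$ be a nonzero cone of diameter at most $\epsilon\le\frac12$. Choose a unit vector $e\in K$, measurably in $K$, and form the cross section

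$$W=\{z:\ z\perp e,\ e+z\in K\}.$$

It is convex, contains 0, and lies in the ball of radius $2\epsilon$. The variable $H=\max_{z\in W}g\cdot z$ is independent of $g\cdot e$. Its variance is at most $4\epsilon^2$, by the Gaussian Poincaré inequality.

Define the *budget* of $K$ to be $s(K)=(\mathbf EH)^2$. Since $1\le|e+z|\le\sqrt2$ on $W$, we have $|\Pi g|\le(g\cdot e+H)_+\le\sqrt2\,|\Pi g|$. Hence

$$s(K)/2\le\delta(K)\le s(K)+2. \tag{16}$$

*Definition.* Let $G$ be an $m\times D$ standard normal matrix. For disjoint $I,J\subset\{1,\dots,m\}$, let $Q_{IJ}$ be the event that some nonzero $w\in K$ has $(Gw)_i\ge0$ for $i\in I$ and $(Gw)_i=0$ for $i\in J$. A *test* is a Boolean combination of these events. Its probability is denoted by $\psi(K)$. For $s\ge0$, let $\bar\psi(s)$ be the probability of the same combination when each $Q_{IJ}$ is replaced by the event

$$\sum_{i\in I}(\xi_i)_-^2+\sum_{i\in J}\xi_i^2\le s. \tag{17}$$

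The sum in Eq. (17) has no atom except possibly at zero, so $\bar\psi$ is continuous on $[0,\infty)$. The next lemma uses the concentration argument from Milman's proof of Dvoretzky's theorem [14].

*Lemma 4.* Fix a test and a number $x$. Then $\psi(K)-\bar\psi(s(K))\to0$ as $\operatorname{diam}K\to0$, uniformly over all dimensions and all cones with $s(K)\le x$.

*Proof:* It suffices to consider a sequence of cones whose diameters $\epsilon$ tend to zero and for which $r=\sqrt{s(K)}$ converges.

The support function of $GW$ at $v\in R^m$ has mean $r|v|$ and variance at most $4\epsilon^2|v|^2$. Convex functions on $R^m$ that converge pointwise in probability to a finite limit do so uniformly on compact sets. For each $\rho>0$, therefore, with probability tending to one, $GW$ lies between the centered balls of radii $(r-\rho)_+$ and $r+\rho$.

Put $\xi=Ge$, a standard normal vector. The event $Q_{IJ}$ says that $\xi+GW$ meets the cone

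$$\{v:\ v_i\ge0\ (i\in I),\ v_i=0\ (i\in J)\}.$$

The squared distance $\Delta^2$ from $\xi$ to this cone is the sum in Eq. (17). When $GW$ lies between the two balls, $Q_{IJ}$ agrees with the event $\Delta\le r$ unless $\Delta>0$ and $|\Delta-r|\le\rho$. The probability of this exception tends to zero with $\rho$, uniformly in $r$. ∎

Call a test *admissible* if it fails when all the $Q_{IJ}$ hold and also when none holds. Theorem 3 will follow from Proposition 1, which says that the budget is spread uniformly, with density 2, over the history of the cone.

*Proposition 1.* For every admissible test,

$$\lim_{D\to\infty}\sum_{n\ge1}\mathbf E\,\psi(K_n)=2\int_0^\infty\bar\psi(s)\,ds. \tag{18}$$

*Proof:* Admissibility and Eq. (13) give

$$\psi(\{0\})=0,\qquad\psi(K)\le1-u_m(K)\le e^{m-\delta(K)/3},\qquad\bar\psi(s)\le\mathbf P[\chi_m^2>s].$$

By Eq. (15), cones with $\delta>x$ contribute to the sum an amount that tends to zero as $x\to\infty$, uniformly in $D$.

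By a diagonal argument, Lemma 3 holds for every fixed $x$ with $\epsilon$ replaced by some sequence $\epsilon_D\to0$. Define a measure on $[0,\infty)$ by

$$\nu_D(\cdot)=\sum_{n\ge1}\mathbf P[K_n\ne\{0\},\ \operatorname{diam}K_n\le\epsilon_D,\ s(K_n)\in\cdot\,].$$

Equations (15) and (16) give $\nu_D[0,x]\le8x+20$. The preceding estimates, Eq. (16), and Lemma 4 show that

$$\sum_n\mathbf E\,\psi(K_n)-\int\bar\psi\,d\nu_D\to0 .$$

Every subsequence has a further subsequence along which $\nu_D$ converges vaguely to a measure $\nu$. Since $\bar\psi$ is continuous and decays exponentially, the sum in Eq. (18) tends along it to $\int\bar\psi\,d\nu$, for every admissible test.

To identify $\nu$, use the test with $\psi=u_{2i}-u_{2i+2}$, for $i\ge0$. By Eq. (14) the sum equals 4 for large $D$. For this test

$$\bar\psi(s)=\mathbf P[\chi^2_{2i}\le s]-\mathbf P[\chi^2_{2i+2}\le s]=e^{-s/2}\frac{(s/2)^i}{i!}.$$

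Multiply by $z^i$, where $0\le z<1$, and sum over $i$. We obtain

$$\int e^{-(1-z)s/2}\,\nu(ds)=\frac4{1-z}.$$

By uniqueness of Laplace transforms, $\nu(ds)=2\,ds$. ∎

*Proof of Theorem 3:* Fix integers $l_1,\dots,l_k\ge0$ and let $l=\max l_j$. For $D>l$ we have $N_D>l$. The event that $N_D-N_{D-j}\le l_j$ for all $j$ is then the disjoint union, over $n\ge1$, of the events

$$\{N_D=n+l,\quad N_{D-j}\ge n+l-l_j\text{ for all }j\}.$$

Each is the same admissible test applied to $K_n$, the rows of $G$ being $a_{n+1},\dots,a_{n+l+1},b_1,\dots,b_k$. By Proposition 1 the probability of the union tends to

$$2\int_0^\infty\mathbf P[\Sigma_l\le s<\Sigma_{l+1},\ \ \Sigma_{l-l_j}+\Theta_j\le s\ \ \forall j]\,ds .$$

Substitute $z=s-\Sigma_l$ and integrate out $Y_{l+1}$. This produces the density $2\mathbf P[Y_{l+1}>z]$ of $Z$. After reversing the order of $Y_1,\dots,Y_l$, the limit becomes

$$\mathbf P[Z+\Sigma_{l_j}\ge\Theta_j\ \ \forall j]=\mathbf P[\Lambda_j\le l_j\ \ \forall j],$$

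which proves Eq. (12).

In particular,

$$\mathbf P[\Lambda_1=0]=\mathbf P[Z\ge\eta_1^2]=\mathbf E(\xi_1^2-\eta_1^2)_+=\tfrac12\mathbf E\,|\xi_1-\eta_1|\,|\xi_1+\eta_1|=\frac2\pi, \tag{19}$$

because $\xi_1-\eta_1$ and $\xi_1+\eta_1$ are independent normal variables of variance 2.

The projection of a standard normal pattern on a subspace is again standard normal. Lemma 2 and Eq. (4) therefore show that $\mathbf P[L_d=0]$ is nondecreasing. Its value at $d=1$ is given by Theorem 2. ∎

## V INDEPENDENT MEASUREMENTS

Lemma 2 allows one half of Theorem 3 to be carried over to other distributions.

*Theorem 4.* Let the measurements $\varphi_j(x_i)$ be independent, with a common atomless law of zero mean and finite variance. For fixed integers $k\ge1$ and $l\ge0$,

$$\liminf_{D\to\infty}\mathbf E(N_D-N_{D-k}-l)_+\ge\mathbf E(\Lambda_k-l)_+ . \tag{20}$$

In particular, $\liminf_{d\to\infty}\mathbf P[L_d=0]\ge2/\pi$.

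*Proof:* Take the variance to be 1, and fix $m>k$. Apply Lemma 2 a total of $D-m$ times. The expectation on the left of Eq. (20) is then at least $\mathbf E\,\Psi_l(S,U)$. Here $S$ is the null space of a $(D-m)\times D$ matrix $A$ of independent measurements, and $U=S\cap R^{D-k}$. Almost surely these subspaces have dimensions $m$ and $m-k$.

Let $P_S$ denote orthogonal projection on $S$, and let $e_j$ be the coordinate vectors. We claim that

$$\max_j|P_Se_j|\to0\quad\text{in probability.} \tag{21}$$

Granting this, choose an orthonormal basis of $S$ beginning with a basis of $U$. By Lindeberg's theorem, the conditional law of the $m$ coordinates of a projected pattern converges, in probability, to the standard normal law.

Each event in Eq. (7) involves finitely many projected patterns, and its indicator is locally constant where they are in general position. Each term of Eq. (7) therefore converges to its value for normal measurements. By Fatou's lemma, the lower limit in Eq. (20) is at least $\mathbf E(N_m-N_{m-k}-l)_+$ computed for normal measurements. Let $m\to\infty$ and apply Theorem 3 and Fatou's lemma again. The last assertion follows from Eqs. (4) and (19), since $\mathbf E\Lambda_1=2$.

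It remains to prove Eq. (21). The truncation used below is that of Tao and Vu [15]. Fix $0<\epsilon<1$ and put $\tau=\epsilon^2/100$. Let $c_j$ be the $j$th column of $A$, and let $A_j$ be the matrix of the other columns. Let $F_j$ be spanned by the eigenvectors of $A_jA_j^T$ with eigenvalues at most $\tau^2D$. Then $F_j$ is independent of $c_j$.

By the Marchenko–Pastur theorem [16], the empirical law of the singular values of $A/\sqrt D$ tends to the density $\pi^{-1}\sqrt{4-t^2}$ on $[0,2]$. Since $A_jA_j^T\le AA^T$, with probability tending to one we have $\dim F_j\ge\tau D/2$ for every $j$.

Suppose that $|P_Se_j|\ge\epsilon$. Then some unit vector of $S$ has $j$th coordinate at least $\epsilon$. Hence $c_j=A_jv$ for some $v$ with $|v|\le1/\epsilon$, and

$$|P_{F_j}c_j|^2\le\tau^2D/\epsilon^2=\tau D/100. \tag{22}$$

We show that Eq. (22) is exponentially unlikely for a fixed $F_j$ of dimension at least $\tau D/2$. Choose $C$ so that a measurement exceeds $C$ in absolute value with probability at most $\tau/8$, and has conditional variance at least $\frac12$ when it does not. Except with exponentially small probability, at most $\tau D/4$ entries of $c_j$ are that large. Condition on their positions and values. The other entries are independent and bounded, and

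$$\mathbf E|P_{F_j}c_j|^2\ge\tfrac12(\dim F_j-\tau D/4)\ge\tau D/8 .$$

By Talagrand's inequality [17], a convex 1-Lipschitz function of independent variables bounded by $C$ has subgaussian fluctuations of size $O(C)$ about its median. Applied to $|P_{F_j}c_j|$, this gives the required exponential bound. Summing over $j$ proves Eq. (21). ∎

Table I collects the results. In every row, each $N_d$ has the same law, namely Eq. (2).

**Table I**

PROBABILITY THAT WEIGHT $d+1$ ADDS NO PATTERN ($d\ge1$)

| MEASUREMENTS | PATTERNS | $\mathbf P[L_d=0]$ |
|---|---|---|
| Powers of $t$ | Presented in increasing order | $0$ |
| Any, in general position | Independent, identically distributed | At least $3-4\ln2$, with equality at $d=1$ |
| Powers of $t$ | Independent, common atomless law | Tends to $1/2$ |
| Independent standard normal | Independent | Rises to $2/\pi$ |
| Independent, common atomless law, zero mean, finite variance | Independent | Lower limit at least $2/\pi$ |
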